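# The Price of Coherence in Hierarchical Time Series Forecasting

Claude

*Autonomous unpublished manuscript*

## Abstract

A coherent forecast of a hierarchical time series has to serve all levels at once, and methods that gain at one level often lose at another. We determine how much of this loss is unavoidable. The *price of coherence* is the smallest factor within which one coherent predictor attains the minimax risk of each of the $d$ series. On a tree the price is at most $4e^2$, whatever the size, the depth and the dependence between errors. This bound comes from a reconciliation matrix that uses only marginal error scales, and the constant is optimal for such matrices. For two crossed hierarchies the worst-case price is of order $\log^2 d$, and for three it is polynomial in $d$. Under Gaussian noise it is of order $\log d$ in both cases. These lower bounds hold in a kernel regression model and apply to all predictors, including end-to-end ones. On trees, we obtain a kernel predictor that is minimax at every node up to an absolute constant, with no independence assumption.

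## 1. Introduction

A *hierarchical time series* records a quantity at several resolutions, such as the sales of each product, of each category and of a whole store. The aggregates are often arranged in a single tree. They may also come from several crossed hierarchies, as when sales are summed by product, by region and by calendar period. A forecast is *coherent* if it adds up in the same way as the data.

The difficulty is that one coherent forecast must be accurate for many different users. Two-stage methods forecast each series and then reconcile the results (Hyndman et al., 2011; Wickramasuriya et al., 2019). End-to-end methods learn a coherent predictor directly (Rangapuram et al., 2021). Yang et al. (2026) introduced an end-to-end method based on operator-valued kernels, reconciled vector-valued kernel ridge regression (RVVKRR), and bounded its risk summed over all series under i.i.d. sampling. Their experiments show a marked trade-off. On traffic data, their best predictor divides the top-level error of separate regressions by about 28 and multiplies the bottom-level error by almost 5. They leave open the choice of geometry, level-specific priorities and dependent observations.

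Existing guarantees do not say whether such a trade-off is necessary. Most concern a weighted sum of errors (van Erven and Cugliari, 2015; Brégère and Huard, 2020; Panagiotelis et al., 2021; Aikawa et al., 2025), which can hide a large loss on one series. MinT reconciliation harms no series when it is given the true error covariance (Wickramasuriya, 2021). That matrix is hard to estimate, however, and for regularized predictors the matrix of error second moments depends on the unknown regression function.

In this work, we compare one coherent predictor with the best predictor of each series taken separately. The outcome is governed by the number of hierarchies. One hierarchy costs a constant factor, two cost $\log^2 d$, and three cost a power of $d$. On trees, a constant factor is already obtained by weighted least squares with new closed-form weights, whereas the usual inverse-variance weights can lose a factor of order $d$.

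Section 2 gives the background. Section 3 constructs the reconciliation and the predictor. Section 4 states the minimax results, and Section 5 works through an example. The longer proofs are in the appendices.

## 2. Preliminaries

### 2.1 Hierarchies and Reconciliation

There are $d$ series, or *nodes*, of which $d_b$ are bottom-level series. Every other series is an *aggregate*, the sum over a nonempty set of bottom-level series. The coherent vectors form the space $\operatorname{im}(S)$, where
$$S=\begin{bmatrix}S_{\rm sum}\\ I_{d_b}\end{bmatrix}\in\{0,1\}^{d\times d_b}.$$

We say that $S$ has *$k$ hierarchies* if its aggregates can be split into at most $k$ families such that any two sets in a family are nested or disjoint. When $k=1$, the series form a forest in which each aggregate is the sum of its children. Its trees can be treated separately, so we simply speak of a tree.

A *reconciliation matrix* is a projection $P$ onto $\operatorname{im}(S)$. Given error scales $r\in(0,\infty)^d$, its *amplification* is
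$$\Lambda(P,r)=\max_v\frac1{r_v}\sum_u|P_{vu}|\,r_u .$$

**Lemma 1.** *Let $y\in\operatorname{im}(S)$ and $\tilde y\in\mathbb R^d$ be random vectors with $\mathbb E(\tilde y_u-y_u)^2\le r_u^2$ for all $u$. Then*
$$\mathbb E\big((P\tilde y)_v-y_v\big)^2\le\Lambda(P,r)^2\,r_v^2\qquad\text{for all }v.$$
*No smaller factor is valid for all joint laws of the errors.*

*Proof.* Apply Minkowski's inequality to $P\tilde y-y=P(\tilde y-y)$. If $v$ attains the maximum, equality holds for the errors $\zeta\operatorname{sign}(P_{vu})r_u$, where $\zeta$ is a random sign. ∎

The lemma allows biased base forecasts and any dependence in time. It also holds with any other norm in place of the root mean squared error.

### 2.2 Coherent Kernel Spaces

Give each series $u$ a scalar kernel $K_u$ on a covariate space $\mathcal X$, with reproducing kernel Hilbert space (RKHS) $\mathcal H_u$. Define
$$\mathcal H=\Big\{f\in\bigoplus_u\mathcal H_u:\ f(x)\in\operatorname{im}(S)\text{ for all }x\in\mathcal X\Big\}.$$
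This is a closed subspace of the direct sum. For any positive weights $\pi_u$, the squared norm $\sum_u\pi_u\|f_u\|_{\mathcal H_u}^2$ makes it an $\operatorname{im}(S)$-valued RKHS. Its operator-valued kernel is therefore coherent in the sense of Yang et al. (2026).

## 3. Coherent Forecasting with Node-Wise Guarantees

### 3.1 Reconciliation on a Tree

Fix a tree and scales $r$. Starting from the leaves, define
$$M_v=\sum_{c\text{ child of }v}m_c,\qquad m_v=\min(r_v,M_v),$$
with $M_v=\infty$ at a leaf. Thus $m_v$ is the best error scale obtainable by summing forecasts at or below $v$. Starting from the root, define
$$\mu_{\rm root}=1,\qquad \mu_c=\mu_v\,m_c/M_v\quad\text{for each child }c\text{ of }v.$$
The following theorem is proved in Appendix A.

**Theorem 2 (Reconciliation on trees).**

*(a) For every tree and every $r$, there is an explicit reconciliation matrix $P^\star$ with $\Lambda(P^\star,r)\le 2e$.*

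*(b) For every tree and every $r$, the weighted least squares reconciliation*
$$\tilde y\mapsto\operatorname*{argmin}_{y\in\operatorname{im}(S)}\sum_v\nu_v(y_v-\tilde y_v)^2,\qquad \nu_v=\mu_v\Big(\frac1{m_v^2}-\frac1{M_v^2}\Big),\tag{1}$$
*has amplification at most $8$.*

*(c) For every $\Lambda<2e$, there are a tree and scales $r$ for which every reconciliation matrix has amplification greater than $\Lambda$.*

The rule (1) needs the same input as the WLS-var rule of Hyndman et al. (2016), whose weights are $r_v^{-2}$. It makes two corrections. A node is credited only for its improvement on the sum of its children, and its weight is scaled by its share $\mu_v$ of the tree.

**Remark.** The existence of some constant in (a) is essentially the planar dual of the embedding of outerplanar graphs into random trees by Gupta et al. (2004); see Andersen and Feige (2009) for this duality. The geometric thresholds in our proof follow randomized online bidding (Chrobak et al., 2008). To our knowledge, the sharp constant and the diagonal weights (1) are new.

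### 3.2 Reconciling Weighted Kernel Ridge Regressions

Suppose that we observe $(x_t,y_t)_{t=1}^T$ and wish to predict at $x_0$. Write $Y_u=(y_{t,u})_{t\le T}$ and $h(X)=(h(x_t))_{t\le T}$. Let $\Gamma_u$ be a positive definite $T\times T$ matrix describing the noise of series $u$. For a positive probability vector $\pi$ of priorities, the weighted version of RVVKRR on $\mathcal H$ is
$$\hat f^\pi=\operatorname*{argmin}_{f\in\mathcal H}\sum_u\pi_u\Big[\big\|\Gamma_u^{-1/2}(Y_u-f_u(X))\big\|^2+\|f_u\|_{\mathcal H_u}^2\Big].\tag{2}$$

Our predictor lets each node $v$ have its own priorities $\pi(v)$, and then reconciles the $d$ resulting forecasts:
$$\hat f=P^\star\Big(\hat f^{\pi(v)}_v(x_0)\Big)_{v\le d}.\tag{3}$$
The priorities and the scales defining $P^\star$ depend only on the kernels, the covariates and the matrices $\Gamma_u$. They are specified in Appendix B.1.

## 4. Statistical Analysis

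### 4.1 Statistical Setting

The covariates $x_0,\dots,x_T$ are fixed, and
$$y_t=f(x_t)+S\xi_t,\qquad t=1,\dots,T.$$

**Assumption 1.** $f\in\mathcal H$ and $\|f_u\|_{\mathcal H_u}\le1$ for every $u$.

**Assumption 2.** The noise is centered, and for every $u$ the covariance matrix of $((S\xi_t)_u)_{t\le T}$ is at most $\Gamma_u$ in the positive semidefinite order.

Each series thus has its own smoothness and noise level, and the dependence between series is unrestricted. Stationary noise with a bounded spectral density satisfies Assumption 2 with $\Gamma_u$ a multiple of the identity. We also consider the following alternative.

**Assumption 2′.** $(\xi_1,\dots,\xi_T)$ is centered Gaussian with a known covariance matrix.

A *model* is a choice of $T$, covariates, kernels and matrices $\Gamma_u$ (or Gaussian covariance). The risk of a predictor at node $v$, and the minimax risk of that node, are
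$$R_v(\hat f)=\sup\mathbb E\big(\hat f_v-f_v(x_0)\big)^2,\qquad R_v^*=\inf_{\hat f}R_v(\hat f).$$
The supremum is over all functions and noise laws in the model. The infimum is over all measurable functions of the data from all series.

**Definition 3 (Price of coherence).** $\Pi(S)$ is the infimum of the constants $C$ with the following property. In every model satisfying Assumptions 1 and 2, whenever $r_v^2>R_v^*$ for all $v$, some coherent predictor satisfies
$$R_v(\hat f)\le C\,r_v^2\qquad\text{for all }v.$$
We write $\Pi^{\rm lin}(S)$ when this predictor must be linear in the observations, and $\Pi^{\rm G}(S)$ when Assumption 2′ replaces Assumption 2.

Linear predictors include RVVKRR with any fixed kernel, and separate ridge regressions followed by any fixed reconciliation matrix.

### 4.2 Main Results

**Theorem 4 (The price of coherence).** *The largest price among structures with at most $d$ series and $k$ hierarchies is as follows. The symbols $\asymp$ and $\gtrsim$ hide absolute constants and apply to all sufficiently large $d$.*

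| | $k=1$ | $k=2$ | any $k\ge3$ |
|---|---|---|---|
| All predictors, $\Pi$ | $\le4e^2$ | $\asymp\log^2d$ | $\gtrsim(d/\log d)^{2/3}$ and $\le d$ |
| Linear predictors, $\Pi^{\rm lin}$ | $\le8e^2$ | $\asymp\log^2d$ | $\gtrsim d/\log d$ and $\le2d$ |
| Gaussian noise, $\Pi^{\rm G}$ | $\le4e^2$ | $\asymp\log d$ | $\asymp\log d$ |

*The lower bounds hold with constant kernels and for every $T$. The Gaussian lower bound holds with noise that is i.i.d. in time.*

The upper bounds are proved in Appendix B and the lower bounds in Appendix C. With crossed hierarchies, no architecture or training procedure can remove the trade-off between series.

The next result identifies the benchmark $R_v^*$. Put
$$Q_u(h)=\|h\|_{\mathcal H_u}^2+h(X)^\top\Gamma_u^{-1}h(X),\qquad \omega_v=\sup\{f_v(x_0):f\in\mathcal H,\ Q_u(f_u)\le1\ \text{for all }u\}.$$

**Proposition 5 (Node-wise minimax risk).** *Under Assumptions 1 and 2, for every $S$ and $v$,*
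$$\tfrac12\omega_v^2\le R_v^*\le\inf_\pi R_v(\hat f^\pi)\le\omega_v^2 .$$
*On a tree, for every $\eta>0$, the predictor (3) can be tuned so that, for all $v$ simultaneously,*
$$R_v(\hat f)\le4e^2\omega_v^2+\eta\le8e^2R_v^*+\eta .$$

The reconciliation step in (3) cannot be replaced by a good choice of a single priority vector. The following is proved in Appendix C.5.

**Proposition 6.** *For infinitely many $d$, there is a model on the tree with one root and $d-1$ leaves such that, for every $\pi$, some leaf $v$ has $R_v^*\le4$ and $R_v(\hat f^\pi)\ge(d-1)/4$.*

**Remark.** Coherence is a finite form of the plug-in requirement of Bickel and Ritov (2003). Several of our upper bounds adapt known tools. The first display of Proposition 5 uses the duality of Donoho (1994). The $\log^2d$ upper bound follows from the routing theorem of Räcke (2008), and the Gaussian upper bound is a polyhedral estimate (Juditsky and Nemirovski, 2018). Diamond graphs are a known obstruction to linear maps (Gupta et al., 2004; Dilworth et al., 2020). The main new step in our lower bounds is to plant a random constraint, which defeats nonlinear predictors as well.

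## 5. Numerical Illustration

Consider a root with error scale $\rho\le n$ and $n$ leaves with error scale $1$. Each rule below predicts the root by $(1-\alpha)\tilde y_{\rm root}+\alpha\sum_i\tilde y_i$. By the computation in Lemma 1, the worst-case mean squared error at the root is multiplied by $(1-\alpha+\alpha n/\rho)^2$. The table evaluates this factor for $n=100$.

| Method | $\alpha$ | $\rho=0.1$ | $\rho=1$ | $\rho=10$ |
|---|---|---|---|---|
| Bottom-up | $1$ | $10^6$ | $10^4$ | $100$ |
| OLS | $1/(n+1)$ | $118.6$ | $3.92$ | $1.19$ |
| WLS-var | $\rho^2/(n+\rho^2)$ | $1.21$ | $3.92$ | $30.25$ |
| Weights (1) | $\rho^2/n^2$ | $1.00$ | $1.02$ | $1.19$ |

At $\rho=\sqrt n$, the factor for WLS-var is $(1+\sqrt n)^2/4$. For the weights (1) it never exceeds $25/16$. At the leaves, all four factors are at most $9$.

## 6. Conclusion

On a tree, one coherent predictor attains the minimax risk of every series up to an absolute constant. This fails as soon as two hierarchies are crossed. One exponent in Theorem 4 remains undetermined: for nonlinear predictors and three or more hierarchies, it lies between $2/3$ and $1$. Our guarantees concern the worst case and take the error scales as given. Estimating those scales, and testing the weights (1) on data, are left for future work.

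## References

- Aikawa, S., et al. (2025). Hierarchical time series forecasting with robust reconciliation. arXiv:2510.20383.
- Andersen, R. and Feige, U. (2009). Interchanging distance and capacity in probabilistic mappings. arXiv:0907.3631.
- Bickel, P. J. and Ritov, Y. (2003). Nonparametric estimators which can be "plugged-in". *Ann. Statist.*, 31.
- Brégère, M. and Huard, M. (2020). Online hierarchical forecasting for power consumption data. arXiv:2003.00585.
- Chrobak, M., Kenyon, C., Noga, J., and Young, N. E. (2008). Incremental medians via online bidding. *Algorithmica*, 50.
- De Loera, J. A. and Onn, S. (2006). All linear and integer programs are slim 3-way transportation programs. *SIAM J. Optim.*, 17.
- Dilworth, S. J., Kutzarova, D., and Ostrovskii, M. I. (2020). Analysis on Laakso graphs with application to the structure of transportation cost spaces. arXiv:2007.07949.
- Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Ann. Statist.*, 22.
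- Gupta, A., Newman, I., Rabinovich, Y., and Sinclair, A. (2004). Cuts, trees and $\ell_1$-embeddings of graphs. *Combinatorica*, 24.
- Hyndman, R. J., Ahmed, R. A., Athanasopoulos, G., and Shang, H. L. (2011). Optimal combination forecasts for hierarchical time series. *Comput. Statist. Data Anal.*, 55.
- Hyndman, R. J., Lee, A. J., and Wang, E. (2016). Fast computation of reconciled forecasts for hierarchical and grouped time series. *Comput. Statist. Data Anal.*, 97.
- Juditsky, A. and Nemirovski, A. (2018). On polyhedral estimation of signals via indirect observations. arXiv:1803.06446.
- Kasami, T. (1966). Weight distribution formula for some class of cyclic codes. Report R-285, University of Illinois.
- Panagiotelis, A., Athanasopoulos, G., Gamakumara, P., and Hyndman, R. J. (2021). Forecast reconciliation: A geometric view with new insights on bias correction. *Int. J. Forecast.*, 37.
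- Räcke, H. (2008). Optimal hierarchical decompositions for congestion minimization in networks. *STOC*.
- Rangapuram, S. S., et al. (2021). End-to-end learning of coherent probabilistic forecasts for hierarchical time series. *ICML*.
- van Erven, T. and Cugliari, J. (2015). Game-theoretically optimal reconciliation of contemporaneous hierarchical time series forecasts. In *Modeling and Stochastic Learning for Forecasting in High Dimensions*. Springer.
- Wickramasuriya, S. L. (2021). Properties of point forecast reconciliation approaches. arXiv:2103.11129.
- Wickramasuriya, S. L., Athanasopoulos, G., and Hyndman, R. J. (2019). Optimal forecast reconciliation for hierarchical and grouped time series through trace minimization. *J. Amer. Statist. Assoc.*, 114.
- Yang, J., Fermanian, A., Boyer, C., and Biau, G. (2026). Hierarchical time series forecasting with operator-valued kernels. arXiv:2610.18196.

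## Appendix A. Proofs for Section 3

### A.1 Proof of Theorem 2(a) and (b)

The numbers $\mu_\ell$ define a probability measure on the leaves. Let $\langle\cdot,\cdot\rangle$ be its $L^2$ inner product, and let $\mathbf 1_v$ be the indicator of the leaves at or below $v$. Then $\langle\mathbf 1_v,1\rangle=\mu_v$. Coherent vectors $y$ correspond bijectively to functions $D$ on the leaves through $y_v=\langle\mathbf 1_v,D\rangle$.

Set $w_v=m_v/\mu_v$ and $w_v^+=M_v/\mu_v$. Every child $c$ of $v$ has $w_c=w_v^+\ge w_v$. Hence, for $s\ge w_{\rm root}$, the set
$$\mathcal C_s=\{v:w_v\le s<w_v^+\}$$
meets each root-to-leaf path exactly once. It defines a partition of the leaves that becomes finer as $s$ grows.

Let $E_s$ be the conditional expectation given this partition. For $z\in\mathbb R^d$, let
$$Z_s=\sum_{v\in\mathcal C_s}\frac{z_v}{\mu_v}\mathbf 1_v .$$
For $s<w_{\rm root}$, put $E_s=0$ and $Z_s=0$. Note that $E_s=I$ for large $s$. If $z$ is coherent and corresponds to $D$, then $Z_s=E_sD$.

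Suppose that $|z_u|\le r_u$ for all $u$. A node $u\in\mathcal C_s$ has $m_u<M_u$, hence $m_u=r_u$ and $|z_u|/\mu_u\le w_u\le s$. So $|Z_s|\le s$. If $t\ge w_v$, then $\mathcal C_t$ contains no strict ancestor of $v$, so $E_t\mathbf 1_v=\mathbf 1_v$. Together these facts give
$$\big|\langle\mathbf 1_v,(I-E_t)Z_s\rangle\big|\le2s\,\mu_v\,\mathbf 1\{t<w_v\}.\tag{4}$$

**Part (a).** Define $P^\star z$ as the coherent vector corresponding to
$$\int_0^\infty(I-E_{s/e})Z_s\,\frac{ds}s .$$
The integrand vanishes for small and for large $s$. If $z$ is coherent, then for large $A$ the integral equals
$$\int_0^A(E_s-E_{s/e})D\,\frac{ds}s=\int_{A/e}^AE_sD\,\frac{ds}s=D .$$
So $P^\star$ is a projection onto $\operatorname{im}(S)$. If $|z_u|\le r_u$ for all $u$, then (4) gives
$$|(P^\star z)_v|\le\int_0^{ew_v}2\mu_v\,ds=2e\,m_v\le2e\,r_v .$$

**Part (b).** We have $\nu_v=\mu_v^{-1}\int_{w_v}^{w_v^+}2s^{-3}ds$. The objective in (1), with $\tilde y=z$, is therefore
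$$\int_0^\infty2s^{-3}\,\|E_sD-Z_s\|^2\,ds .$$
Its minimizer solves $\big(\int2s^{-3}E_s\,ds\big)D=\int2s^{-3}Z_s\,ds$.

Write $E_s=\sum_{\tau\le s}\Delta_\tau$, where the finitely many jumps $\Delta_\tau$ are mutually orthogonal projections with sum $I$. Then $\int2s^{-3}E_s\,ds=\sum_\tau\tau^{-2}\Delta_\tau$, whose inverse is
$$\sum_\tau\tau^2\Delta_\tau=\int_0^\infty2t\,(I-E_t)\,dt .$$
Since $(I-E_t)Z_s=0$ for $t\ge s$, the minimizer is
$$D=\int_0^\infty\!\!\int_t^\infty4t\,s^{-3}(I-E_t)Z_s\,ds\,dt .$$
By (4),
$$|\langle\mathbf 1_v,D\rangle|\le8\mu_v\int_0^{w_v}t\int_t^\infty s^{-2}\,ds\,dt=8m_v\le8r_v .\qquad∎$$

### A.2 Proof of Theorem 2(c)

Fix $\lambda>1$. Take the complete $h$-ary tree of depth $h$, and give nodes of depth $j$ the scale $(\lambda/h)^j$. Suppose that for every $h\ge2$ some reconciliation matrix has amplification at most $\Lambda$. We show that $\Lambda\ge2e\ln\lambda/(\lambda-1)$. Letting $\lambda\downarrow1$ then proves the claim.

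Here $E_j$ denotes averaging over the leaves of each depth-$j$ subtree, so that $\operatorname{tr}E_j=h^j$. Encode $z$ by the functions $Z_j=h^j\sum_{\operatorname{depth}(v)=j}z_v\mathbf 1_v$. The reconciled leaf values, multiplied by $h^h$, have the form $\sum_jG_jZ_j$, where we may take $G_j=G_jE_j$. Coherent vectors are fixed, so $\sum_jG_j=I$. The amplification bound says that, for every depth $n$, leaf $\ell$ and functions $|\phi_j|\le1$,
$$\sum_j\lambda^j\,|(E_nG_j\phi_j)(\ell)|\le\Lambda\lambda^n.\tag{5}$$

**Three inequalities.** For $i\le j$, put $\gamma_{ij}=h^{-i}\operatorname{tr}(G_jE_i)$. Let $B_i^\ell$ be the indicator of the depth-$i$ subtree containing $\ell$. For $i\le\min(n,j)$, the average over $\ell$ of $(E_nG_jB_i^\ell)(\ell)$ is $h^{-i}\operatorname{tr}(E_nG_jE_i)=\gamma_{ij}$.

Averaging (5) over $\ell$ with $\phi_j=B_n^\ell$ gives
$$\sum_{j\ge n}\lambda^j|\gamma_{nj}|\le\Lambda\lambda^n.\tag{6}$$
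Now take $\phi_j=2B_{i_j}^\ell-B_0^\ell$, for any indices $0\le i_j\le\min(n,j)$. Averaging, and using (6) at $n=0$, gives
$$2\sum_j\lambda^j|\gamma_{i_j,j}|\le\Lambda(\lambda^n+1).\tag{7}$$
Finally, $h^i=\sum_j\operatorname{tr}(G_jE_i)=h^i\sum_{j\ge i}\gamma_{ij}+\sum_{j<i}h^j\gamma_{jj}$, and $|\gamma_{jj}|\le\Lambda$ by (6). Therefore
$$\sum_{j\ge i}|\gamma_{ij}|\ge1-\frac{\Lambda}{h-1}.\tag{8}$$

**Passage to the limit.** By (6), the numbers $(h+1)^{-1}\sum_{i\le h-s}|\gamma_{i,i+s}|$ are at most $\Lambda\lambda^{-s}$. Along a subsequence of $h$, they converge to limits $a_s$ for all $s\ge0$. By (8) and dominated convergence, $\sum_sa_s\ge1$.

Fix finitely many integers $x$, and for each an integer $s_x\ge\max(x,0)$. In (7), keep only the terms $j=n+x$, with $i_j=j-s_x$. These indices are admissible for all but a bounded number of values of $n$. Divide by $\lambda^n$, average over $n$ and pass to the limit. This yields $2\sum_x\lambda^xa_{s_x}\le\Lambda$.

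Hence $2\sum_{x\in\mathbb Z}\lambda^xA_x\le\Lambda$, where $A_x=\sup_{s\ge\max(x,0)}a_s$ decreases to zero. The inequality $e^u\ge eu$ gives $\lambda^{s+1}\ge e(s+1)\ln\lambda$. Summing by parts,
$$\sum_{x\in\mathbb Z}\lambda^xA_x=\sum_{s\ge0}(A_s-A_{s+1})\frac{\lambda^{s+1}}{\lambda-1}\ge\frac{e\ln\lambda}{\lambda-1}\sum_{s\ge0}A_s\ge\frac{e\ln\lambda}{\lambda-1}.\qquad∎$$

## Appendix B. Upper Bounds and Proofs

### B.1 Proof of Proposition 5

**Lower bound.** Let $f\in\mathcal H$ have $Q_u(f_u)\le1$ for all $u$. Both $f$ and $-f$ satisfy Assumption 1. The noise $\zeta f(x_t)$, with a single random sign $\zeta$, satisfies Assumption 2 because $f_u(X)f_u(X)^\top\preceq\Gamma_u$. Under either function, all observations vanish with probability at least $1/2$. The prediction on zero data misses one of the values $\pm f_v(x_0)$ by at least $|f_v(x_0)|$. Hence $R_v^*\ge\omega_v^2/2$.

**Upper bound.** Equip $\mathcal H$ with the squared norm $\sum_u\pi_uQ_u(f_u)$, and let $g$ be the Riesz representer of $f\mapsto f_v(x_0)$. The normal equations of (2) give
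$$\hat f_v^\pi(x_0)-f_v(x_0)=\sum_u\pi_u\Big[g_u(X)^\top\Gamma_u^{-1}(Y_u-f_u(X))-\langle g_u,f_u\rangle_{\mathcal H_u}\Big].$$
The first term in the bracket is centered, so the bracket has second moment at most $Q_u(g_u)$. By Jensen's inequality,
$$R_v(\hat f^\pi)\le\sum_u\pi_uQ_u(g_u)=\Phi(\pi),\qquad\Phi(\pi):=\sup_{f\in\mathcal H}\Big[2f_v(x_0)-\sum_u\pi_uQ_u(f_u)\Big].$$
The last bracket is continuous, affine in $\pi$ and concave in $f$. Sion's minimax theorem on the closed simplex gives
$$\min_\pi\Phi(\pi)=\sup_f\big[2f_v(x_0)-\max_uQ_u(f_u)\big]=\omega_v^2 .$$
If $\pi^*$ is a minimizer, the positive vector $\pi(v)=(1-\delta)\pi^*+\delta\mathbf 1/d$ has $\Phi(\pi(v))\le\omega_v^2/(1-\delta)$. This proves the first display of the proposition.

On a tree, set $r_v^2=\omega_v^2+\eta/(4e^2)$ and take $\delta$ so small that $\Phi(\pi(v))\le r_v^2$ for all $v$. Lemma 1 and Theorem 2(a) finish the proof. ∎

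### B.2 Upper Bounds from Reconciliation Matrices

If $r_v^2>R_v^*$, then node $v$ has a predictor with risk at most $r_v^2$. Under Assumption 2 it also has a linear predictor with risk at most $2r_v^2$, by Proposition 5. Suppose that for every $r$ some reconciliation matrix has amplification at most $\Lambda$. Lemma 1 then gives
$$\Pi(S)\le\Lambda^2,\qquad\Pi^{\rm G}(S)\le\Lambda^2,\qquad\Pi^{\rm lin}(S)\le2\Lambda^2 .$$

**One hierarchy.** Theorem 2(a) gives $\Lambda=2e$.

**Any structure.** For WLS-var, the matrix $(P_{vu}r_u/r_v)$ is an orthogonal projection. Its rows have Euclidean norm at most $1$, so $\Lambda=\sqrt d$ is valid.

**Two hierarchies.** We use the following theorem of Räcke (2008), in the form given by Andersen and Feige (2009, Theorem 1 and Section 3.1).

> Let a connected multigraph on $n$ vertices have positive edge capacities $r_u$. There is a random tree on the same vertices, with each tree edge represented by a path in the graph, that has the following property. Reroute each graph edge $u$ along the walk representing the tree path between its endpoints, and let $N_{uv}$ count the uses of edge $v$ by this walk. Then $\mathbb E\sum_uN_{uv}r_u\le c\,r_v\log n$ for every $v$, with $c$ an absolute constant.

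Build a graph with one vertex for each aggregate and one further vertex, the hub. Order each family by inclusion, breaking ties arbitrarily, and let the hub be the parent of its maximal sets. Each series becomes a directed edge:

- An aggregate of the first family is an edge from its parent to its own vertex.
- An aggregate of the second family is an edge from its own vertex to its parent.
- A bottom-level series is an edge from the smallest set containing it in the first family to the smallest such set in the second. The hub is used when no such set exists.

Flow conservation at an aggregate says that it equals the sum of its children, and conservation at the hub follows. So $\operatorname{im}(S)$ is the space of circulations of a connected graph with at most $d$ vertices.

Fix a tree from the theorem. Let $p(a)$ be the unit flow along the walk representing the tree path from the hub to vertex $a$. Define $Ae_u=p(\text{head of }u)-p(\text{tail of }u)$. Then $A$ annihilates circulations, $e_u-Ae_u$ is a circulation, and $|A_{vu}|\le N_{uv}$. Hence $P=I-\mathbb EA$ is a reconciliation matrix with $\Lambda(P,r)\le1+c\log d$. ∎

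### B.3 The Gaussian Upper Bound

Let $n$ be the smallest odd integer that is at least $\max(3,\log_2d)$. Denote all the data by $Y$. Draw $n$ independent copies $W_i$ of the noise, with average $\bar W$. The Gaussian vectors $Y+\sqrt n(W_i-\bar W)$ are uncorrelated, hence independent. After division by $\sqrt n$, each is a data set from the model with the admissible function $f/\sqrt n$.

Apply to each data set a predictor of node $v$ with risk at most $r_v^2$, multiply by $\sqrt n$, and take the median $\tilde f_v$. Chebyshev's inequality and a union bound over subsets of the copies give, for $t\ge1$,
$$\mathbb P\big(|\tilde f_v-f_v(x_0)|>t\sqrt n\,r_v\big)\le2^nt^{-n}.$$
Let $U=\max_v|\tilde f_v-f_v(x_0)|/(\sqrt n\,r_v)$. Since $d\le2^n$, we have $\mathbb P(U>t)\le(4/t)^3$ for $t\ge4$. Hence $\mathbb EU^2\le48$.

Let $\hat f$ be a coherent vector minimizing $\max_v|\hat f_v-\tilde f_v|/r_v$, with ties broken by least Euclidean norm. Since $f(x_0)$ is coherent, $|\hat f_v-f_v(x_0)|\le2U\sqrt n\,r_v$. Averaging over the $W_i$ preserves coherence and does not increase the risk. Thus $\Pi^{\rm G}(S)\le192\,n$ for every $S$. ∎

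## Appendix C. Lower Bounds and Proofs

Throughout, $\mathcal N=\ker S_{\rm sum}$ is the set of bottom-level vectors whose aggregates all vanish.

### C.1 Planting a Constraint

The idea is to produce data under which each node involved in a random constraint has reason to predict a large value. The constraint forbids them all to do so.

**Lemma 7.** *Let $\mathcal J$ be a set of bottom-level series. Let $\alpha=(J,\sigma)\in\mathcal J\times\{\pm1\}$ and $Z\in\mathbb R^{d_b}$ be jointly distributed with finitely many values. Suppose that vectors $\theta^\alpha\in\mathcal N$ and constants $H,B>0$ satisfy:*

1. *$\sigma\theta^\alpha_J=H$;*
2. *$\mathbb E[(Z_u-\theta_u^\alpha)^2\mid\alpha]\le B$ for all $u\in\mathcal J$;*
3. *$\mathbb E[\sigma\,\phi(Z)_J]=0$ for every map $\phi:\mathbb R^{d_b}\to\mathcal N$.*

*Then $\Pi(S)\ge H^2/(2B)$. If condition 3 is only assumed for linear maps, then $\Pi^{\rm lin}(S)\ge H^2/(2B)$.*

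*Proof.* Fix $T$ and $\eta>0$. Give the aggregates the constant kernel $\eta/2$. Give the bottom-level series a constant kernel so large that every constant function $S\theta^\alpha$ is admissible. Let $\Gamma_u=TB\,I_T$ for $u\in\mathcal J$, and let the other $\Gamma_u$ be large multiples of the identity.

For each $\alpha$, draw $Z$ from its conditional law and an independent random sign $\zeta$. Set
$$y_1=\dots=y_T=S\big(\theta^\alpha+\zeta(Z-\theta^\alpha)\big).$$
By condition 2, this law belongs to the model.

The time average shows that $R_u^*\le B$ on $\mathcal J$. The zero predictor shows that $R_u^*\le\eta/2$ on the aggregates. Let $C>\Pi(S)$. Then some coherent predictor has risk at most $C(B+\eta)$ on $\mathcal J$ and at most $C\eta$ on the aggregates.

Let $\psi(z)$ be its bottom-level output when every observation equals $Sz$. Restricting to the event $\zeta=1$ gives
$$\mathbb E(\psi(Z)_J-\theta_J^\alpha)^2\le2C(B+\eta),\qquad\mathbb E\|S_{\rm sum}\psi(Z)\|^2\le2Cd\eta .$$
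Let $\phi$ be the orthogonal projection of $\psi$ onto $\mathcal N$, which is linear if the predictor is. The second inequality gives $\mathbb E\|\phi(Z)-\psi(Z)\|^2=O(\eta)$, with a constant depending only on $S$ and $C$. By conditions 1 and 3,
$$H=\mathbb E\big[\sigma(\theta_J^\alpha-\phi(Z)_J)\big]\le\sqrt{2C(B+\eta)}+O(\sqrt\eta).$$
Let $\eta\to0$. The linear case is identical. ∎

### C.2 Two Hierarchies

**The structure.** Fix $b\ge2$ and start from one directed edge. Repeat $L$ times the operation that replaces every edge by two parallel directed paths of $b$ edges. The final edges are the words of length $L$ with letters $(p,i)\in\{\pm\}\times\{1,\dots,b\}$. The edges extending a word $c$ form a two-terminal subgraph, the *cell* $c$. A circulation is a flow conserved at every vertex, including the source and the sink.

Take the edges as bottom-level series, and for each vertex take the sum of its incident edges as an aggregate. The graph is layered, so the vertices in even layers partition the edges, as do those in odd layers. This structure has two hierarchies and at most $2(2b)^L$ series.

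Changing the signs of the edges in alternate layers maps $\mathcal N$ onto the circulations. Such sign changes do not affect the arguments below, so we identify these two spaces.

**A random cut.** For each word $c$ of length less than $L$ and each sign $p$, draw an independent uniform index $i(c,p)$. Call the empty word *active*, and call $c\,(p,i(c,p))$ active whenever $c$ is. Let $F$ be the set of the $2^L$ active edges.

For a circulation $x$, cells in series carry the same flux. The flux through an active cell is therefore the sum of the fluxes through its two active subcells. The flux through the whole graph is zero, so
$$\sum_{u\in F}x_u=0.\tag{9}$$
Let $J$ be uniform on $F$. Given $J=v$, the indices along $v$ are fixed, and all the others remain independent and uniform.

**The alternatives.** For $c=c'(p,i)$, let $\gamma_c$ equal $+1$ on the edges extending $c'(p,\cdot)$, equal $-1$ on those extending $c'(-p,\cdot)$, and vanish elsewhere. This is a circulation. Put $\theta^v=\sum_c\gamma_c$, summed over the nonempty prefixes $c$ of $v$.

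Write $|u\wedge v|$ for the length of the common prefix of two edges. Then $\theta_v^v=L$, and
$$\theta_u^v=|u\wedge v|\pm1\qquad(u\ne v).\tag{10}$$
The sign is $+$ exactly when the first differing letters of $u$ and $v$ have the same $p$.

**The bound.** Take $b=2$ and $\sigma=1$. Let $Z_u$ be the number of active nonempty prefixes of $u$. Conditions 1 and 3 of Lemma 7 hold with $H=L$, by (9).

For condition 2, fix $J=v$. Then $Z_v=\theta_v^v$. If the sign in (10) is $+$, then $Z_u=|u\wedge v|$ and the error is $1$. Otherwise $Z_u=|u\wedge v|+N$, where $\mathbb P(N\ge j)\le2^{-j}$. The squared error then has mean
$$\mathbb E(N+1)^2\le1+\sum_{j\ge1}(2j+1)2^{-j}=6 .$$
Thus $\Pi^{\rm lin}(S)\ge\Pi(S)\ge L^2/12$ with at most $2\cdot4^L$ series, which is the $\log^2d$ lower bound. ∎

### C.3 Two Hierarchies with Gaussian Noise

Use the same graph with $L\ge3$ and $b=2L^2$, and put $a=\sqrt{\ln L}$. Each edge now carries two bottom-level series, $u$ and $u'$, which belong to the same aggregates. There are at most $3(4L^2)^L$ series.

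**The model.** Take the constant kernels $a^2L^2$ on the series $u$, $a^2$ on the series $u'$, and $\eta/2$ on the aggregates. First let $T=1$. The observations are
$$y_u=\sum_{c\text{ nonempty prefix of }u}G_c,\qquad y_{u'}=\tau G_u',$$
where $G=((G_c),(G'_u))$ is Gaussian with identity covariance and $\tau$ is large. This specifies the noise covariance. The predictors $y_u$ and $0$ give $R_u^*\le L$ and $R_{u'}^*\le a^2\le L$.

For general $T$, take i.i.d. noise with $T$ times this covariance. The time average is sufficient, so Jensen's inequality reduces the problem to $T=1$.

For an edge $v$, define the constant function $f^v$ by
$$f_u^v=a|u\wedge v|,\qquad f_{u'}^v=a\big(\theta_u^v-|u\wedge v|\big).$$
Its aggregates vanish, and it is admissible by (10). It corresponds to the law $\mathbb P_v$ of $G$ with means $\mathbb EG_c=a\mathbf 1\{c\text{ is a prefix of }v\}$ and $\mathbb EG_u'=f_{u'}^v/\tau$.

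**Change of measure.** Under a second law $\mathbb Q$, draw the cut and $J$ as in C.2. Then draw $G$ with identity covariance and means $\mathbb EG_c=a\mathbf 1\{c\text{ active}\}$ and $\mathbb EG_u'=0$. Let $\mathbb Q_v$ be the law of $G$ given $J=v$. The second-moment formula for Gaussian mixtures gives
$$\int\Big(\frac{d\mathbb Q_v}{d\mathbb P_v}\Big)^2d\mathbb P_v=\exp\Big(\tau^{-2}\sum_u(f_{u'}^v)^2\Big)\,\mathbb Ee^{a^2N}.$$
Here $N$ counts the words, other than prefixes of $v$, that are active in both of two independent cuts drawn given $J=v$.

The variable $N$ is a sum of $L$ independent terms, one for each branch leaving $v$ with the opposite sign. For a branch with $j$ remaining levels, the exponential moment $\varphi_j$ satisfies $\varphi_0=1$ and
$$\varphi_j=1-\frac1b+\frac{e^{a^2}}b\varphi_{j-1}^2\le1+\frac{\varphi_{j-1}^2}{2L}.$$
Since $(1+1/L)^2\le2$, induction gives $\varphi_j\le1+1/L$. So $\mathbb Ee^{a^2N}\le e$, and the second moment is at most $3$ for large $\tau$.

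**The bound.** Let $C>\Pi^{\rm G}(S)$. Some coherent predictor has risk at most $C(L+\eta)$ on the bottom-level series and at most $C\eta$ on the aggregates. Let $\phi$ be the orthogonal projection of $(\hat f_u+\hat f_{u'})_u$ onto the circulations. As in Lemma 7, the projection moves this vector by $O(\sqrt\eta)$ in $L^2(\mathbb P_v)$. Therefore
$$\|aL-\phi_v\|_{L^2(\mathbb P_v)}\le2\sqrt{C(L+\eta)}+O(\sqrt\eta).$$
Under $\mathbb Q$, the variable $J$ is uniform on $F$ given $(F,G)$, so (9) gives $\mathbb E_{\mathbb Q}\phi_J=0$. By the Cauchy–Schwarz inequality,
$$aL=\mathbb E_{\mathbb Q}[aL-\phi_J]\le2\sqrt{3C(L+\eta)}+O(\sqrt\eta).$$
Letting $\eta\to0$ gives $\Pi^{\rm G}(S)\ge L\ln L/12$. The number of series is at most $e^{4L\ln L}$, which proves the $\log d$ lower bound. ∎

### C.4 Three Hierarchies

Three hierarchies can express any linear system with coefficients $\pm1$. The encoding below is in the spirit of De Loera and Onn (2006).

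**Lemma 8.** *Consider equations stating that signed sums of variables vanish. Suppose that there are $n$ occurrences of variables in total and that every variable occurs. Then some structure with three hierarchies and at most $5n$ series has a bottom-level series for each variable, such that the restriction of $\mathcal N$ to these series is the solution set.*

*Proof.* Create bottom-level series $p_o$ and $\bar p_o$ for each occurrence $o$. The first family consists of the pairs $\{p_o,\bar p_o\}$. The second consists of the pairs $\{\bar p_o,p_{o'}\}$, where $o'$ is the next occurrence of the same variable. These aggregates vanish exactly when all the $p_o$ of a variable are equal and $\bar p_o=-p_o$. The third family has one set for each equation, containing $p_o$ or $\bar p_o$ according to the sign of each of its occurrences. Within each family the sets are disjoint. ∎

**A family of bases.** We use the functions underlying the small set of Kasami (1966). Let $q$ be a power of two, $\mathbb K=\mathbb F_{q^2}$, and $\chi:\mathbb F_q\to\{\pm1\}$ a nontrivial additive character. Let $N(x)=x^{q+1}\in\mathbb F_q$. Then
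$$N(x+y)=N(x)+N(y)+\beta(x,y),$$
where $\beta(x,y)=xy^q+x^qy$ is a nondegenerate $\mathbb F_q$-bilinear form. For $a\in\mathbb F_q$ and $y\in\mathbb K$, define vectors in $\mathbb R^{\mathbb K}$ by
$$\psi_{\infty,y}(x)=\mathbf 1\{x=y\},\qquad\psi_{a,y}(x)=q^{-1}\chi\big(aN(x)+\beta(x,y)\big).$$
Each of the $q+1$ values of the first index gives an orthonormal basis.

Vectors from different bases have inner product $\pm1/q$. This is clear if one of the bases is $\infty$. Otherwise, completing the square reduces it to the identity
$$\sum_x\chi(cN(x))=1+(q+1)\sum_{t\in\mathbb F_q^\times}\chi(ct)=-q\qquad(c\ne0).$$
Moreover, $\sum_a\chi(aN(x+p))=q\,\mathbf 1\{x=p\}$. Hence, for all $p,y\in\mathbb K$,
$$\sum_{a\in\mathbb F_q}\chi(aN(p))\,\psi_{a,y+ap}-\chi(\beta(p,y))\,\psi_{\infty,p}=0.\tag{11}$$

**The structure.** Let $\mathcal J$ index all these vectors, and put
$$V=\big\{(\langle\psi_u,w\rangle)_{u\in\mathcal J}:w\in\mathbb R^{\mathbb K}\big\}.$$
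From the inputs $w/q$, the coordinates in one basis can be computed with $O(q^2\log q)$ signed additions. This uses repeated doubling for the basis $\infty$ and the fast Walsh–Hadamard transform for the others. Writing each addition as an equation, Lemma 8 gives a structure with $O(q^3\log q)$ series in which $\mathcal N$ restricts to $V$ on $\mathcal J$. Below, $\theta^\alpha$ is extended from $V$ to $\mathcal N$, and $Z$ is zero outside $\mathcal J$.

**All predictors.** Draw $(p,y)$ uniformly, and multiply (11) by an independent random sign. This gives a random relation $\sum_{u\in F}\sigma_u\psi_u=0$, in which $F$ contains one vector from each basis. The vectors chosen from any two bases are independent and uniform.

Let $J$ be uniform on $F$, let $\sigma=\sigma_J$, and set
$$Z_u=q\,\sigma_u\mathbf 1\{u\in F\},\qquad\theta_u^\alpha=\sigma q\,\langle\psi_u,\psi_J\rangle .$$
Condition 1 of Lemma 7 holds with $H=q$. Condition 3 holds because $\sum_{u\in F}\sigma_ux_u=0$ for all $x\in V$.

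For condition 2, note that $Z_J=\theta_J^\alpha$. For $u\ne J$ we have $|\theta_u^\alpha|\le1$. Thanks to the global sign, $\sigma$ is independent of $(F,J)$, so $\mathbb P(u\in F\mid\alpha)\le q^{-2}$ and $\mathbb E[Z_u^2\mid\alpha]\le1$. Hence $B=4$ is valid, and $\Pi(S)\ge q^2/8$. Taking the largest $q$ allowed by $d$ gives the bound $(d/\log d)^{2/3}$.

**Linear predictors.** Keep only the bases $\infty$ and $0$, so that there are $O(q^2\log q)$ series. Their Gram matrix is $I+\Omega$, where $\Omega$ has zero diagonal, entries bounded by $1/q$, and $\Omega^2=I$. Moreover $V=\{x:\Omega x=x\}$.

Let $J$ be uniform on $\mathcal J$, let $\sigma=1$, and set
$$\theta^J=q(I+\Omega)e_J,\qquad Z=q(I-\Omega)e_J .$$
Conditions 1 and 2 hold with $H=q$ and $B=4$. If $A$ is the $\mathcal J\times\mathcal J$ block of a linear map $\phi$ into $\mathcal N$, then $\Omega A=A$. Therefore
$$\mathbb E\,\phi(Z)_J=\frac q{|\mathcal J|}\operatorname{tr}\big(A(I-\Omega)\big)=0.\tag{12}$$
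Thus $\Pi^{\rm lin}(S)\ge q^2/8$, which gives the bound $d/\log d$ and completes the proof of Theorem 4. ∎

### C.5 Proof of Proposition 6

Use the two bases above, and index the leaves by $\mathcal J$, so that $d-1=2q^2$. Let $\mathcal X=\{x_0\}\cup\mathcal J$ and $x_t=x_0$ for all $t$. Give leaf $u$ the kernel $q^2g_u(x)g_u(x')$, where $g_u(x_0)=1$ and $g_u(i)=(I-\Omega)_{iu}$. Give the root the kernel $d^2q^2\,\mathbf 1\{x=x'=x_0\}$. Take $\Gamma_u=4T\,I_T$ at the leaves and $4d^2T\,I_T$ at the root. The time average gives $R_u^*\le4$ at every leaf.

A function in $\mathcal H$ has leaf components $\theta_ug_u$, and their sum must vanish on $\mathcal J$. This means exactly that $\theta\in V$. So the leaf values of $\hat f^\pi(x_0)$ are a linear function of the data with values in $V$.

Each $\theta^J$ defines an admissible function, and the noise $\xi_t=\zeta(Z-\theta^J)$ satisfies Assumption 2. When $\zeta=1$, every observation equals $SZ$. By the trace identity (12), there is a leaf $v$ such that, for $J=v$, the prediction at $v$ from these data is at most $0$. The true value is $q$. Hence $R_v(\hat f^\pi)\ge q^2/2=(d-1)/4$. ∎
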